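# Tight Center Bounds for Balanced Online Clustering, Averaged over k

Claude

*Autonomous unpublished manuscript*

**Abstract.** In capacitated online clustering, each arriving point is either opened as a center or permanently assigned to an open center that has room. For balanced capacities, Gupta et al. state a constant approximation with $O(k\log k+k\log n\log(n\delta))$ centers, where $\delta$ is the aspect ratio. We determine how many centers are needed when $\delta$ is unrestricted and $k$ ranges over $\{K+1,\dots,2K\}$. We assume that $K$ is even, the capacity is $\lceil n/k\rceil$, and the stream is fixed in advance with known length $n\ge10^4K^2$. For a sufficiently large constant ratio, the optimal number of centers is $\Theta(K\log K+\log n)$ for $k$-median and $\Theta(K^2+\log n)$ for $k$-means. This holds both when costs are summed over $k$ and when the ratio is required for half of the values of $k$ on every stream. With $k+s$ centers, $0\le s\le K\log K$, the ratio of summed $k$-median costs is $\Omega\big(K\log(2+s^2/K)/(s+\sqrt K)\big)$, and we attain this ratio with $\log n$ further centers. The lower bounds hold for randomized algorithms on the line. The algorithms work in every metric space.

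**Keywords:** Capacitated Clustering, Online Algorithm, Lower Bounds, Aspect Ratio, Connected Facility Location

## 1 Introduction

Capacities keep clusters from growing too large. Gupta, Jain, Krishnan, Ghalme and Hemachandra [10] study them online, with the example of a wholesaler who permanently allocates each new customer to a salesperson. A cluster may hold $\alpha n/k$ of the $n$ points. The algorithm may open more than $k$ centers, and it is compared with the best offline solution with $k$ centers. Their algorithm COCA is stated to give a constant approximation with $O(k\log k+\frac k\alpha\log n\log(n\delta))$ centers. Their main experiments use the balanced case $\alpha=1$.

How far can this number be reduced? The familiar obstacle is a stream that grows geometrically. Each point may be the last large one, and the optimum may give it a center, so the algorithm has to open nearly all of them.

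Balanced capacities weaken this obstacle, because the optimum cannot spend a center on one point. It serves a remote group cheaply only if the size of the group is close to a multiple of $n/k$. An adversary can arrange this for a prescribed $k$, and even for all even $k$ at once. We show that it cannot do so for substantially more values. A wholesaler who wants between 100 and 200 equal territories therefore faces a different problem from one who insists on exactly 150. We give matching bounds for the former problem.

Our **contributions** are as follows. They assume capacity $\lceil n/k\rceil$, an even $K$ with $K<k\le2K$, and an obliviously chosen stream of known length $n\ge10^4K^2$.

1. A constant ratio, on average over $k$ or for half of the values of $k$, requires $\Omega(K\log K+\log n)$ centers for $k$-median and $\Omega(K^2+\log n)$ for $k$-means. These numbers also suffice, whatever the aspect ratio.

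2. For $k$-median with $k+s$ centers and $0\le s\le K\log K$, the ratio on average is $\Omega(f(s))$, where
$$f(s)=\frac{K\log(2+s^2/K)}{s+\sqrt K}.$$
We achieve $O(f(s))$ with $k+s+\log n$ centers. This function is $\sqrt K$ at $s=0$, has order $\log K$ at $s=K$, and is constant at $s=K\log K$.

3. The upper bounds rest on a structural theorem. The balanced optimum is at least a constant times a connected facility location cost, except on a set of $k$ that is sparse or has a common divisor.

4. For even $n$ and at most $n/(8K)$ centers, the fraction one half cannot be increased. If the capacities leave room for one spare cluster, a single stream defeats every $k$.

**Organization:** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves the lower bounds, and Section 5 gives the matching algorithms. Section 6 combines them, and Section 7 lists what remains open.

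## 2 Related Work

**Online clustering:** Liberty, Sriharsha and Sviridenko [12] adapt Meyerson's facility location rule [13] to open $O(k\log n\log(n\delta))$ centers. Both [10] and Bhaskara and Ruwanpathirana [4] build on their algorithm. Moshkovitz [14] shows that adversarial order can force $\Omega(n)$ centers, and Bhattacharjee and Moshkovitz [5] give bounds in terms of geometrically growing subsequences. These results concern a prescribed $k$. Our Theorems 4 and 5 adapt standard constructions from [7, 12, 14]. The new lower bounds are Theorems 2 and 3.

**Varying $k$:** Rozhoň [15] analyzes $k$-means++ when the data are fixed and $k$ is then drawn at random from a range. We use the same order of quantifiers. We know of no earlier bounds of this kind for online capacitated clustering.

**Online sorting and TSP:** The tension between keeping space free and having to fill it later also produces the $\Theta(\sqrt n)$ ratios for online sorting [1] and online metric TSP [3]. Azar, Panigrahi and Vardi [2] prove a deterministic lower bound with extra space that exploits an unknown optimum. Those problems charge for adjacent array cells, and we use no reduction from them. Our second algorithm follows Bertram [3] in rebuilding a net whenever a spanning tree doubles in length.

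**Other tools:** We use moats as in Goemans and Williamson [8], uniform sampling as in the connected facility location algorithm of Gupta, Kumar and Roughgarden [9], and a variant of the greedy Steiner tree bound of Imase and Waxman [11]. We prove the forms that we need.

## 3 Preliminaries

A stream consists of $n$ points, with repetitions allowed, in a metric space with distance $d$. On arrival, a point either joins the set $C$ of centers or is assigned to an earlier center with room. Neither decision can be revised. We use the following conventions.

- $K\ge2$ is even, $I=\{K+1,\dots,2K\}$, and $n\ge10^4K^2$.
- The algorithm receives $K$, $n$ and $k\in I$, and may be randomized. The stream depends neither on $k$ nor on the random choices.
- The capacity is $\gamma_k=\lceil n/k\rceil$, and a center counts towards its own load. Unused capacity is called *vacancy*. With $g=n/K$, we have $g/2\le\gamma_k\le g$.
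- The exponent $p\ge1$ is fixed, and hidden constants may depend on it. We write $\log$ for $\log_2$. We put $\ell_p(x)=\log x$ if $p=1$ and $\ell_p(x)=1$ if $p>1$.

**Definition 1** (Objective Cost). *An assignment $\phi$ costs $\sum_x d(x,\phi(x))^p$. We write $W_k$ for the online cost and $W_k^*$ for the optimal offline cost with $k$ centers of capacity $\gamma_k$. Offline centers may lie anywhere and may coincide.*

Thus $p=1$ is $k$-median and $p=2$ is $k$-means. As in the proofs of [10], we do not take the $p$-th root.

**Definition 2** (Ratio). *An algorithm is $R$-competitive **on average** if $\sum_{k\in I}\mathbb E[W_k]\le R\sum_{k\in I}W_k^*$ on every stream. It is $R$-competitive **on half** if, on every stream, at least $K/2$ values $k\in I$ satisfy $\mathbb E[W_k]\le RW_k^*$.*

Bounds such as $\mathbb E|C|\le N$ are always meant for all streams and all $k\in I$.

**Claim 1.** *Let the stream lie in $[0,2D]$ and let $k\in I$. If $p=1$, then $W_k^*\le2gD$. If the stream contains at least $n/2$ equally spaced points running from $0$ to $2D$, then $0<W_k^*\le n(5D/K)^p$ for every $p$.*

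*Proof.* Sort the points and cut them into at most $k$ consecutive groups of size at most $\gamma_k$. The widths sum to at most $2D$, which gives the first bound. In the second case each width is at most $(g+1)\cdot2D/(n/2-1)\le5D/K$. The optimum is positive because there are more than $k$ distinct points. □

## 4 Lower Bounds on the Line

The two main constructions consist of *phases*. Phase $i$ has scale $D=4^i$, and its points are independent and uniform in $[D,2D]$. They are at distance at least $D/2$ from all points of earlier phases. We end a phase when the algorithm has, in expectation, invested too much in it. This cannot happen in every phase, so some phase is long and poorly served.

In Theorems 2 and 3 we draw $k$ uniformly from $I$. Expectations in their proofs are over $k$, the points and the algorithm's choices. Phase lengths are defined from these expectations, so they are deterministic.

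In the last phase, let $F(r)$ count the points assigned at distance more than $rD$. For $p=1$ and radii $r_j=2^{-j}r_0$,
$$W_k\ \ge\ D\int_0^\infty F(r)\,dr\ \ge\ D\sum_j\frac{r_j}{2}F(r_j).\tag{1}$$

### 4.1 Theoretical Results

We first measure investment by the number of centers.

**Theorem 2.** *Suppose that $\mathbb E|C|\le N$, where $K\le N\le n/800$. There is a stream on the line, with all $W^*_k>0$, on which at least $3K/4$ values $k\in I$ satisfy*
$$\mathbb E[W_k]=\Omega\!\left(\frac{K^p\ell_p(N)}{N}\right)\cdot\max_{k'\in I}W_{k'}^*.$$

*Proof.* Put $\lambda=8N/n\le1/100$. Suppose that the completed phases have total length less than $n/4$. Let $v(t)$ be the expected number of centers among the first $t$ points of the next phase. If $v(t)>\lambda t$ for some $1\le t\le n/4$, give that phase length $t$ and continue.

If the total length ever reached $n/4$, the expected number of centers would exceed $\lambda n/4=2N$. Hence we reach a phase with $v(t)\le\lambda t$ for all $t\le n/4$. Give it length $\lfloor n/4\rfloor$ and let $D$ be its scale. Complete the stream with equally spaced points from $0$ to $2D$. By Claim 1, $0<W_k^*\le n(5D/K)^p$ for all $k$.

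For $0\le j<J=\lfloor\log N\rfloor+1$, set
$$m_j=2^j\lceil1/\lambda\rceil\le n/4,\qquad r_j=2^{-j}/200.$$
A point of the phase is counted by $F(r_j)$ unless it is opened or lies within $r_jD$ of an earlier center of this phase. Each point is independent of the earlier centers. The expected number of exceptions among the first $m_j$ points is therefore at most
$$\lambda m_j+2r_j\sum_{t<m_j}\lambda t\ \le\ m_j(\lambda+r_j\lambda m_j)\ \le\ m_j/50.$$
By Markov's inequality, the event $E_j=\{F(r_j)\ge m_j/2\}$ has probability at least $24/25$.

**Case 1: $p>1$.** On $E_0$ we have $W_k\ge(m_0/2)(D/200)^p=\Omega(nD^p/N)$.

**Case 2: $p=1$.** With probability at least $23/25$, at least half of the events $E_j$ occur. Then (1) gives $W_k\ge D(J/2)m_0/800=\Omega(nD\log N/N)$.

In both cases, fix a stream for which the bound fails with probability at most $2/25$ over $k$ and the algorithm's choices. It fails with probability above $1/2$ for at most $4K/25$ values of $k$. Every other $k$ satisfies the theorem. □

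When $s$ is much smaller than $K$, almost every center must eventually be filled, so we measure investment by vacancy. The algorithm can remove old vacancy by sending new points to old centers, and the proof must account for this.

**Theorem 3.** *Let $p=1$ and $0\le s\le K$. If $\mathbb E|C|\le k+s$ and the algorithm is $R$-competitive on average on the line, then $R=\Omega(f(s))$.*

*Proof.* Theorem 2 with $N=3K$ gives $R=\Omega(1)$, so we may assume $R\ge1$ at the loss of a constant factor. We may also assume $R\le K$, since $f(s)=O(\sqrt K)$. Put $\sigma=s+1+32R\le34K$.

**Step 1: Vacancy is small after every phase.** Call a point a *transfer* if it is assigned to a center of an earlier phase. Take a phase of scale $D$ and any fixed length, and complete the stream inside $[0,2D]$. By Claim 1 the expected cost is at most $2RgD$. Each transfer costs at least $D/2$, so the phase has at most $4Rg$ transfers in expectation.

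At the end of a stream the total vacancy is $\gamma_k|C|-n$. Its expectation is at most $sg+2K\le(s+1)g$. After any phase, we could let the next phase contain all remaining points, and only its transfers would reduce the existing vacancy. Hence the expected total vacancy after any phase is at most $(s+1+4R)g\le\sigma g$.

**Step 2: Choosing the phases.** Suppose that the completed phases have total length less than $n/4$. Let $g\,v(t)$ be the expected vacancy, after $t$ points of the next phase, of the centers opened in that phase. If
$$v(t)>4R+4\sigma t/n$$
for some $1\le t\le n/4$, give the phase length $t$ and continue.

After subtracting transfers, such a phase raises the expected total vacancy by more than $4\sigma gt/n$. By Step 1, these phases cannot reach total length $n/4$. So we reach a phase with $v(t)\le4R+4\sigma t/n$ for all $t\le n/4$. Give it length $\lfloor n/4\rfloor$, let $D$ be its scale, and complete the stream inside $[0,2D]$.

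**Step 3: The last phase is expensive.** For each $j\ge0$ with $2^j\le\sigma/(8R)$, set
$$m_j=2^j\lceil Rn/\sigma\rceil\le2^{j+1}Rn/\sigma\le n/4,\qquad r_j=\frac{2^{-j}}{1024R}.$$
For $t\le m_j$ we have $v(t)\le8\sigma m_j/n$. Call a center of this phase *young* while its load is at most $\gamma_k/2$. Each of the first $m_j$ points is counted by $F(r_j)$ unless one of the following happens.

- *It is opened.* The centers opened among these points have total capacity at most $m_j$ plus their vacancy. Their expected number is thus at most $2m_j/g+2v(m_j)\le546Km_j/n\le m_j/8$.
- *It is assigned to a center of this phase that is no longer young.* Such points form less than half of any cluster, so there are at most $m_j/2$ of them.
- *It lies within $r_jD$ of a young center.* A young center has vacancy at least $g/4$, so at most $4v(t)$ are expected at time $t$. The expected number of such points is at most $m_j\cdot2r_j\cdot32\sigma m_j/n\le m_j/8$.

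Hence $\mathbb E[F(r_j)]\ge m_j/4$. There are at least $\log(\sigma/(8R))$ values of $j$, so (1) gives
$$2RgD\ \ge\ \frac{Dn}{8192\,\sigma}\log\frac{\sigma}{8R}.$$
Since $s+32R\le\sigma\le33(s+R)$, there is an absolute constant $c>0$ with
$$R(s+R)\ \ge\ cK\log(2+s/R).\tag{2}$$

If $s\le\sqrt K$, then (2) gives $R=\Omega(\sqrt K)$. Otherwise put $x=s^2/K>1$ and $R=yK/s$, so that (2) reads $y(1+y/x)\ge c\log(2+x/y)$. Either $y\ge\sqrt x$, or this inequality gives $2y\ge c\log(2+\sqrt x)$. In both cases $y=\Omega(\log(2+x))$, as required. □

The term $\log n$ comes from a converging stream of the kind used by Fotakis [7].

**Theorem 4.** *Let $R\ge1$, $M=\lceil2^{p+2}R\rceil$ and $J=\lfloor\log_M(n/2)\rfloor$. If $\mathbb E|C|\le N<J/2$, then some stream on the line has $\mathbb E[W_k]>RW_k^*$ for every $k\in I$.*

*Proof.* For $i=1,\dots,J$, present a group of $M^i$ copies of $M^{-i/p}$. Then append zeros. Placing all centers at $0$ shows that $W_k^*\le J$. A group in which no center is opened pays at least
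$$M^i\big(M^{-(i-1)/p}-M^{-i/p}\big)^p\ge M/2^p\ge4R.$$
The expected number of such groups exceeds $J/2$. □

Finally, some values of $k$ must be given up, and tight capacities are essential.

**Theorem 5.** *Let $q\ge2$ divide $n$, and suppose that $\mathbb E|C|\le n/(4qK)$. For every $R$, some stream on the line has $\mathbb E[W_k]>RW_k^*$ for all multiples $k\in I$ of $q$. If the online and offline capacities are instead large enough that $(k-1)\gamma_k\ge n$, some stream has this property for all $k\in I$.*

*Proof.* Present $M,M^2,\dots,M^{n/q}$ for a large $M$. Summed over $k\in I$, at most $n/(4q)$ of these points are opened in expectation. So for some $2\le t\le n/q$, the point $M^t$ is opened with probability at most $1/2$ for every $k$. Cut the sequence after $M^t$. Whatever follows,
$$\mathbb E[W_k]\ge\tfrac12(M-1)^pM^{(t-1)p}.$$
Append zeros until $[0,M^{t-1}]$ holds $n/q$ points. Then append points until each of $M^t,2M^t,\dots,(q-1)M^t$ occurs $n/q$ times. If $q$ divides $k$, giving $k/q$ centers to each group shows that $W_k^*\le nM^{(t-1)p}$.

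With the larger capacities, append only zeros and give $M^t$ its own center. The same bound then holds for all $k$. Letting $M$ grow proves both statements. □

## 5 Matching Algorithms

We compare the algorithms with a quantity that does not depend on $k$. Write $\operatorname{mst}(Q)$ for the length of a minimum spanning tree of $Q$.

**Definition 3** (Backbone Cost). *For a nonempty set $Q$ of at most $2K$ points, let*
$$T(Q)=\sum_x d(x,Q)^p+n\big(\operatorname{mst}(Q)/K\big)^p,$$
*where $x$ runs over the stream. Let $T=\inf_QT(Q)$.*

For $p=1$, this is a connected facility location cost in which each unit of tree length costs $n/K$. Both algorithms use the following two devices. We abbreviate $\gamma=\gamma_k$.

**Blocks and samples.** Fix a power of two $u\le\gamma$. Cut the stream into start-up blocks of sizes $1,2,\dots,u/2$, followed by at most $n/u$ main blocks of size $u$. In each block, choose a uniform position independently and in advance, and call the point there its *sample*. In an incomplete last block this position may never be reached.

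The sample of each start-up block is opened, and it serves the non-sample points of the next block. This uses at most $\log n$ centers, each with load at most $u$. The samples of the main blocks are $z_1,z_2,\dots$.

**Lanes.** A lane is a sequence of members $y_1,y_2,\dots$, where $y_1$ is its *head*. It draws an independent uniform offset $U\in\{2,\dots,\gamma+1\}$ and opens $y_1$ and $y_U,y_{U+\gamma},y_{U+2\gamma},\dots$. Every other member goes to the lane's oldest center with vacancy.

After $m$ members, the lane has between $\lceil m/\gamma\rceil$ and $m/\gamma+2$ centers. So the assignment is always possible, and the vacancy is at most $2\gamma$. In both algorithms, $z_1$ heads the *first lane*.

---

**Algorithm 1** (any $p$, and $8K\le s\le n$)

1. Take $u\in(2n/s,4n/s]$.
2. In main block $i\ge2$, the sample $z_i$ starts a new lane. Every other point joins the lane of the nearest of $z_1,\dots,z_{i-1}$.

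---

With fewer spare centers we must reuse vacancy. Lanes are now either *live* or *retired*, and the first lane always stays live. Put $L_i=\max_{j\le i}\operatorname{mst}(\{z_1,\dots,z_j\})$.

---

**Algorithm 2** ($p=1$, and $0\le s\le8K$)

Take $u\in(\gamma/2,\gamma]$, $\sigma=\max(\sqrt K,s/100)$ and $\beta=\lceil K/\sigma\rceil$. Process main blocks $2,3,\dots$ in rounds, as follows.

1. **Drain.** For $16\beta$ blocks, assign each point to the oldest center with vacancy in a retired lane. The point does not become a member of that lane. If no such center exists, the point joins the first lane. Afterwards, set $\Lambda$ to the current $L_i$.
2. **Work.** For $\tau=1,2,\dots$, take the next block $i$ and let $H$ be the set of live heads at its start. Put $r_\tau=\Lambda/(\beta+\tau/\beta)$.
   - If $L_i\le2\Lambda$ and $d(z_i,H)>r_\tau$, then $z_i$ starts a live lane.
   - Each point that does not start a lane joins the lane of its nearest head in $H$.
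   - If $L_i>2\Lambda$, then after this block retire all lanes but the first and start a new round.

**Cutoff** (only if $s<100\sqrt K$). Once the lanes contain $k$ centers in total, assign each later point to any lane center with vacancy.

---

### 5.1 Theoretical Results

We first relate $T$ to the balanced optimum. A cut can be avoided by a balanced solution only if it holds nearly a whole number of clusters. This cannot happen for many values of $k$ that have no common divisor.

**Theorem 6.** *Let $0<\varepsilon\le1/2$ and $n\ge2560K^2/\varepsilon$. For every stream, the set*
$$B=\{k\in I:\ W_k^*<(\varepsilon/3000)^p\,T\}$$
*has at most $\varepsilon K$ elements or has a common divisor greater than $1$. In particular, at least $K/2$ values $k\in I$ satisfy $W_k^*\ge6000^{-p}\,T$.*

*Proof.* Suppose that $|B|>\varepsilon K$ and $\gcd B=1$. Put $A=(\varepsilon/3000)^pT$, which is positive. For each $k\in B$, fix a solution of cost less than $A$. By Hölder's inequality its assignment distances sum to at most $A_1=n^{1-1/p}A^{1/p}$. Put $a=KA_1/n$. Fix $b\in B$, and let $Q$ be the set of centers of its solution. We will show that $T(Q)<T$.

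**Step 1: A family of cuts.** For $r>0$, join two points of $Q$ if their distance is at most $2r$. Each component $P\ne Q$ defines a cut $S=\{y:d(y,P)\le r\}$. Cuts with the same $r$ are disjoint. We measure a family of cuts by counting them for each $r$ and integrating over $r$. Let $\mu$ be the total measure. If $\kappa(r)$ is the number of components, Kruskal's algorithm gives
$$\operatorname{mst}(Q)=2\int_0^\infty(\kappa(r)-1)\,dr\le2\mu.$$

The cuts separating two points $y,y'$ have measure at most $d(y,y')$. To see this, let $e=d(y,Q)\le e'=d(y',Q)$ and $r^*=(e+e'+d(y,y'))/2\ge e'$. No cut separates the points when $r<e$ or $r\ge r^*$. At most one does when $e\le r<e'$, and at most two do when $e'\le r<r^*$. The total is at most $(e'-e)+2(r^*-e')=d(y,y')$.

Let $X_k(S)$ count the points that $S$ separates from their center in solution $k$. It follows that $\int X_k\le A_1$.

**Step 2: Capacities force crossings.** Suppose that $S$ contains $\theta n$ stream points and $i$ of the $k$ centers. At least $\theta n-i\gamma_k$ points are assigned out of $S$, and at least $(1-\theta)n-(k-i)\gamma_k$ are assigned into it. Hence
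$$X_k(S)\ \ge\ \frac{n}{2K}\,|k\theta-i|-2K.\tag{3}$$
Write $\|\cdot\|$ for the distance to the nearest integer, and put $G(m)=\int\|m\theta\|$, integrating over cuts. Then (3) gives
$$G(k)\le2a+4K^2\mu/n\qquad\text{for all }k\in B.\tag{4}$$

Call a cut *thin* if $\|\theta\|<1/(4K)$. Every cut splits $Q$, so $1\le i\le b-1$ in solution $b$. For a thin cut, (3) thus gives $X_b(S)\ge n/(4K)-2K\ge n/(8K)$. Thin cuts therefore have measure at most $8a$.

**Step 3: From $B$ to all small integers.** Consider the graph on $\mathbb Z/b\mathbb Z$ with steps $\pm B$. It is connected because $\gcd B=1$. The elements of $B$ are distinct modulo $b$, so each closed neighborhood has more than $\varepsilon K$ vertices. Along a shortest path, the closed neighborhoods of every third vertex are disjoint. The diameter is therefore less than $6/\varepsilon$.

So every $m\in\{1,\dots,2K\}$ equals a signed sum of fewer than $6/\varepsilon$ elements of $B$, plus $cb$ for an integer $c$. Comparing sizes gives $|c|\le12/\varepsilon+2$. This writes $m$ as a signed sum of at most $20/\varepsilon$ elements of $B$. The function $G$ is even and subadditive, so (4) yields
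$$G(m)\le40a/\varepsilon+\mu/32\qquad\text{for }1\le m\le2K.\tag{5}$$

**Step 4: Averaging.** For a cut that is not thin, $m_0=\lceil1/(4\|\theta\|)\rceil\le K$ satisfies $\|m_0\theta\|\ge1/4$. Thus $\|m\theta\|+\|(m+m_0)\theta\|\ge1/4$ for $1\le m\le K$. Each index occurs at most twice in these inequalities, so the mean of $\|m\theta\|$ over $1\le m\le2K$ is at least $1/16$. Averaging (5) gives
$$(\mu-8a)/16\le40a/\varepsilon+\mu/32.$$
Hence $\operatorname{mst}(Q)\le2\mu\le2600a/\varepsilon$. This implies $T(Q)\le A+(2600/\varepsilon)^pA<T$, a contradiction.

For the last statement take $\varepsilon=1/2$. Since $K$ is even, $I$ contains at most $K/2$ multiples of any $q\ge2$. □

We will use a packing fact twice. If $m\ge2$ points of a set $Q$ are pairwise more than $r$ apart, then
$$mr<2\operatorname{mst}(Q).\tag{6}$$
This follows by doubling the tree and shortcutting it to a tour of the $m$ points.

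**Lemma 7.** *Let $Q$ be finite and nonempty, with $L=\operatorname{mst}(Q)$. For any points $y_1,\dots,y_m$, put $\Delta_i=d(y_i,\{y_1,\dots,y_{i-1}\})$. Then*
$$\sum_{i\ge2}\Delta_i^p\le4^p\sum_i d(y_i,Q)^p+O\big(L^p\ell_p(2|Q|)\big).$$

*Proof.* Fix $r>0$. The point $y_1$ and the points with $\Delta_i>r$ are pairwise more than $r$ apart. Those within $r/4$ of $Q$ have nearest points in $Q$ that are pairwise more than $r/2$ apart. By (6) and $\operatorname{diam}Q\le L$,
$$\#\{i\ge2:\Delta_i>r\}\le\#\{i:d(y_i,Q)>r/4\}+\min(|Q|,4L/r)\,\mathbf 1[r<2L].$$
Integrate against $pr^{p-1}\,dr$. □

For the next two proofs, fix any $Q$ as in Definition 3, and put $e(x)=d(x,Q)$ and $L=\operatorname{mst}(Q)$. It suffices to bound the cost in terms of $T(Q)$. When bounding costs, we pad the last block with points of $Q$. This changes neither the earlier decisions nor $\sum_xe(x)^p$. Uniform sampling gives
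$$u\,\mathbb E\sum_ie(z_i)^p\le\sum_xe(x)^p.\tag{7}$$

A point $x$ served by a start-up sample $z$ is at distance at most $e(x)+L+e(z)$ from it. Each such sample serves at most twice as many points as its own block contains, and fewer than $2u$ points are served in this way. Their expected cost is $O(\sum_xe(x)^p+uL^p)$.

Next consider a run without the cutoff. For a point $x$ served by a lane, let $h(x)$ be the head of that lane. Define
$$\rho=\sum_xd(x,h(x))^p,\qquad\rho'=\gamma\sum_{\text{lane centers }c}d(c,h(c))^p.$$
The lanes cost at most $2^{p-1}(\rho+\rho')$.

The membership of a lane is independent of its own offset. Indeed, it depends only on the samples and, for the first lane of Algorithm 2, on the offsets of other lanes. Each member other than the head is therefore opened with probability $1/\gamma$, so $\mathbb E\rho'\le\mathbb E\rho$. Without the cutoff, we obtain
$$\mathbb E[W_k]=O\Big(\sum_xe(x)^p+uL^p+\mathbb E\rho\Big).\tag{8}$$

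**Theorem 8.** *For $8K\le s\le n$ and every $k\in I$, Algorithm 1 opens at most $k+s+\log n$ centers and has $\mathbb E[W_k]=O(1+K^p\ell_p(K)/s)\cdot T$.*

*Proof.* We have $u\le4n/s\le\gamma$, as required. There are at most $n/u<s/2$ lanes, so they contain at most $n/\gamma+s\le k+s$ centers.

Condition on $z_1,\dots,z_{i-1}$. Block $i\ge2$ contributes at most $\sum_xd(x,\{z_1,\dots,z_{i-1}\})^p$ to $\rho$, where $x$ runs over the block. This sum is $u$ times the conditional expectation of $d(z_i,\{z_1,\dots,z_{i-1}\})^p$. Lemma 7 and (7) give
$$\mathbb E\rho=O\Big(\sum_xe(x)^p+uL^p\ell_p(K)\Big).$$
Since $uL^p\le(4K^p/s)\,T(Q)$, the result follows from (8). □

**Theorem 9.** *For $p=1$, $0\le s\le8K$ and every $k\in I$, Algorithm 2 opens at most $k+s+\log n$ centers and has $\mathbb E[W_k]=O(f(s))\cdot T$.*

*Proof.* There are at most $4K$ main blocks. Also $\sqrt K\le\sigma\le K$ and $K/\sigma\le\beta\le2K/\sigma\le2\sigma$. Steps 1 and 2 concern the run without the cutoff.

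**Step 1: Centers.** After $\tau$ working blocks of a round, the live heads are pairwise more than $r_\tau$ apart. They lie in a set whose spanning tree has length at most $2\Lambda$. By (6), the round has started at most $4(\beta+\tau/\beta)$ lanes. If $\Lambda=0$, it has started none. These lanes have total vacancy at most $16u(\beta+\tau/\beta)$.

Let $V$ be the total vacancy of all lanes but the first. A complete drain reduces $V$ by $\min(V,16\beta u)$. By induction over rounds, $V\le16\beta u+16uw/\beta$ at all times, where $w\le4K$ counts the working blocks begun so far. Hence $V\le96\sigma\gamma$.

Including the first lane, the vacancy of the lanes never exceeds $100\sigma\gamma$. So they contain at most $k+100\sigma$ centers. This equals $k+s$ when $s\ge100\sqrt K$. Otherwise the cutoff limits their number to $k$, and it is feasible because $k\gamma\ge n$.

**Step 2: Cost.** The type of block $i$ and the set $H$ depend only on earlier samples. Define a charge $\chi_i=2L_i$ for a draining block and $\chi_i=d(z_i,H)$ for a working block. In a draining block, $d(x,h(x))\le d(x,z_1)+L_{i-1}$. In a working block, $d(x,h(x))\le d(x,H)$. Conditioning on earlier samples as before gives $\mathbb E\rho\le u\,\mathbb E\sum_i\chi_i$.

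Consider one round, and let $M$ be the value of $L_i$ at its last block. Its charges fall into four classes.

- The draining blocks contribute at most $32\beta M$.
- The block with $L_i>2\Lambda$, if any, contributes at most $M$.
- The samples that start lanes contribute $O(M\log K)$. To see this, apply Lemma 7 to the sequence of live heads, taking all samples up to the end of the round as the reference set.
- The remaining samples contribute at most $\sum_{\tau\le4K}r_\tau\le M\beta\ln(1+4K/\beta^2)$.

Put $\Phi=(K/\sigma)\log(2+\sigma^2/K)$, which is $\Theta(f(s))$. Since $\log K=\log(\sigma^2/K)+2\log(K/\sigma)=O(\Phi)$, the round contributes $O(\Phi M)$.

The value $M$ at least doubles between completed rounds. So these values sum to at most $3\bar L$, where $\bar L$ is the final $L_i$. Connecting the samples to a spanning tree of $Q$ and shortcutting gives $\bar L\le2(L+\sum_ie(z_i))$. By (7),
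$$\gamma\,\mathbb E\Big[L+\sum_ie(z_i)\Big]\le2T(Q).\tag{9}$$
Thus $\mathbb E\rho=O(\Phi)\,T(Q)$, and (8) proves the bound without the cutoff.

**Step 3: The cutoff.** When the cutoff takes effect, the lanes hold at least $k\gamma-100\sigma\gamma$ points. So at most $100\sigma\gamma$ points remain. If such a point $x$ goes to a center $c$, then
$$d(x,c)\le e(x)+L+e(z_1)+\bar L+d(h(c),c).$$
The last terms sum to at most $\rho'$ of the run without the cutoff. By (9), the other terms have expected sum $O(\sigma)\,T(Q)$. The cutoff is used only when $s<100\sqrt K$, and then $\sigma=\sqrt K=O(f(s))$. □

## 6 Combined Results and Discussion

**Theorem 10.** *Fix $p\ge1$. In the model of Section 3, let $n\ge10^4K^{\max(2,p)}$.*

1. *Let $p=1$ and $0\le s\le K\log K$. Every algorithm with $\mathbb E|C|\le k+s$ has ratio $\Omega(f(s))$ on average. Some algorithm with $|C|\le k+s+\log n$ has ratio $O(f(s))$, both on average and on half.*
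2. *Let $p>1$ and $8K\le s\le K^p$. The same statements hold with $K^p/s$ in place of $f(s)$.*
3. *Fix a constant $R$ that is sufficiently large in terms of $p$. The least $N$ for which an algorithm with $\mathbb E|C|\le N$ can be $R$-competitive on average is*
$$\Theta\big(K^p\ell_p(K)+\log n\big).$$
*The same holds on half. The constants depend only on $p$ and $R$.*

*Proof.* By Theorem 6, at least half of the values $W_k^*$ are $\Omega(T)$, and hence so is their mean. The upper bounds now follow from Theorems 8 and 9. For part 3, take $s=8K^p\ell_p(K)$.

The lower bound in part 1 is Theorem 3 when $s\le K$. For larger $s$, and for part 2, apply Theorem 2 with $N=2K+s$.

For part 3, the capacities force $N\ge K$. If $N\le K^p\ell_p(K)$, then Theorem 2 applies. Its bound covers more than half of $I$, so under either definition it gives $N=\Omega(K^p\ell_p(K)/R)$. Theorem 4 gives $N=\Omega(\log n)$. □

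**Exceptional values of $k$:** Let $0<\varepsilon\le1/2$ and $n\ge2560K^2/\varepsilon$, and relax the ratios of our algorithms by a factor $\varepsilon^{-p}$. By Theorem 6, on any stream the values of $k$ that violate the relaxed ratio either number at most $\varepsilon K$ or are all multiples of one integer $q\ge2$. Theorem 5 shows that the second alternative occurs for every algorithm with few centers.

**Comparison with COCA:** For balanced $k$-median, under either guarantee of Definition 2, the term $k\log n\log(n\delta)$ in [10] can be replaced by $\log n$ and by nothing asymptotically smaller. The term $k\log k$, which enters [10] through the coupon collector problem, is necessary as well. For $k$-means, freedom from the aspect ratio costs $\Theta(K^2+\log n)$ centers. Our hard streams may have very large aspect ratio, so bounds that depend on $\delta$ can be better when $\delta$ is small.

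**Comparison at the number of centers opened:** The experiments of [10] compare the online cost with an offline capacitated solution that has as many centers as the online algorithm opened. They report a nearly constant ratio. This cannot be a worst-case guarantee for an algorithm whose number of centers always lies in $I$. With $N=2K$, Theorem 2 gives a gap of $\Omega(\log K)$ for $k$-median and $\Omega(K)$ for $k$-means against every $W^*_{k'}$ with $k'\in I$.

## 7 Conclusion

With balanced capacities, a known and sufficiently large $n$, and $k$ ranging over a dyadic interval, the aspect ratio can be removed from the number of centers. We found the optimal number for every fixed $p$ and every sufficiently large constant ratio. For $k$-median we also found the trade-off between extra centers and the ratio on average, up to an additive $\log n$ centers.

Three questions remain open. We have not determined the trade-off for $p>1$ with $s=o(K)$, or the exact ratio when $s$ is smaller than $\log n$. Also, Theorem 3 is proved only on average, and we do not know whether it holds on half.

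## References

[1] A. Aamand, M. Abrahamsen, L. Beretta, and L. Kleist. Online sorting and translational packing of convex polygons. In *SODA*, 2023.

[2] Y. Azar, D. Panigrahi, and O. Vardi. Online metric TSP: Beyond the $\sqrt n$ barrier. arXiv:2608.07369, 2026.

[3] C. Bertram. Online metric TSP. arXiv:2504.17716, 2025.

[4] A. Bhaskara and A. K. Ruwanpathirana. Robust algorithms for online k-means clustering. In *ALT*, 2020.

[5] R. Bhattacharjee and M. Moshkovitz. No-substitution k-means clustering with adversarial order. In *ALT*, 2021.

[6] M. Abrahamsen, I. O. Bercea, L. Beretta, J. Klausen, and L. Kozma. Online sorting and online TSP: Randomized, stochastic, and high-dimensional. In *ESA*, 2024. (Extends the lower bound of [1] to randomized algorithms.)

[7] D. Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 50(1):1–57, 2008.

[8] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2):296–317, 1995.

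[9] A. Gupta, A. Kumar, and T. Roughgarden. Simpler and better approximation algorithms for network design. In *STOC*, 2003.

[10] S. Gupta, S. Jain, N. C. Krishnan, G. Ghalme, and N. Hemachandra. Capacitated online clustering algorithm. In *ECAI*, 2024. doi:10.3233/FAIA240701.

[11] M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics*, 4(3):369–384, 1991.

[12] E. Liberty, R. Sriharsha, and M. Sviridenko. An algorithm for online k-means clustering. In *ALENEX*, 2016.

[13] A. Meyerson. Online facility location. In *FOCS*, 2001.

[14] M. Moshkovitz. Unexpected effects of online no-substitution k-means clustering. In *ALT*, 2021.

[15] V. Rozhoň. Randomizing the number of centers in k-means++. arXiv:2607.26202, 2026.
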